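# Provable Limits of Frozen First Layers for Nonlinear Feature Learning in Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nichani, Damian and Lee showed that a three-layer network learns functions $g(x^TAx)$ of a quadratic feature on top of a frozen first layer of width $m_2=\tilde O(d^2)$. We determine how far this width can be lowered if the rest of the network is allowed to grow. For their target $\mathrm{ReLU}(x^TAx)$, reaching squared error $\epsilon$ on top of *any* frozen representation with $m_2\ge d$ coordinates requires path norm $\exp(\Omega(\min\{\epsilon^{-2/3},d^2/m_2\}))$. The exponent is optimal up to a factor $\log d$. Their lower bound for two-layer networks thus extends to frozen networks of any depth with a narrow output. For first layers with quadratic activations we compute the exact asymptotic error at polynomial path norm, and find a sharp threshold at $m_2=d^2/2$. In contrast, width $2d$ suffices after one gradient step on the first layer. This gives an exponential separation between freezing and training the first layer of the same architecture.

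## 1 Introduction

A basic example of the benefit of depth is the target $f^*(x)=g(x^TAx)$, a univariate *link* $g$ applied to a quadratic feature of $x\in\mathbb R^d$. Nichani, Damian and Lee [1] proved that a three-layer network learns such targets by layer-wise gradient descent. They also proved that a two-layer network of polynomial size cannot approximate $\mathrm{ReLU}(x^TAx)$ to vanishing error.

The network in [1] never trains its first layer. That layer supplies $m_2$ random features, and each of the $m_1$ neurons above it learns a combination of them close to $x^TAx$. The April 2025 revision of [1] lowered the required width from $m_2=\tilde O(d^4)$ to $\tilde O(d^2)$. The paper closes by asking what is gained by training the first layer as well.

If one linear combination of the features must represent $x^TAx$, then $m_2\gtrsim d^2$ by counting dimensions. But a network need not work this way. Its second layer is nonlinear and may be polynomially wide, so it could assemble the target from many partial features. Counting parameters does not exclude this, since $m_1m_2$ may far exceed $d^2$. This leads to our question:

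> *How narrow can a frozen representation be, if the layer above it is allowed to compensate?*

### 1.1 Our contributions

We use the input distribution and the matrices $A$ from the depth separation in [1], with $A$ randomly rotated.

- Theorem 1 is a general lower bound for every link and every frozen representation. It depends only on the VC dimension $s$ of a *single* neuron in the last hidden layer. For a degree $p$ link it gives path norm $\Omega((d^2/s)^{p/2})$, which is tight up to logarithms (Theorem 2).

- For a first layer of $\alpha d^2/2$ quadratic features and path norm $d^\beta$, we find the exact limiting error (Theorem 3). A non-polynomial link can be approximated to vanishing error only if $\alpha\ge1$.

- For the ReLU link, we determine the logarithm of the optimal path norm up to a factor $\log d$, for all $d\le m_2\le d^2$ (Theorem 4). At the accuracy attained in [1], polynomial path norm requires $m_2\gtrsim d^2/\log d$. The width in [1] is therefore optimal up to logarithms, whatever the first-layer activation, the initialization, or the algorithm that trains the upper layers.

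- One gradient step on the first layer reduces the required width to $2d$ (Theorem 5). Together with Theorem 4, this shows that training the first layer can save an exponential factor.

### 1.2 Related Work

**Nonlinear Feature Learning.** The guarantees of [1] were extended to polynomial features in [2] and to several quadratic features in [3]. Related hierarchical targets are studied in [4, 5]. We know of no earlier lower bound on the frozen width for these targets that allows a wide nonlinear layer on top.

**Fixed Features.** Many lower bounds are known for *linear* predictors over fixed features [6, 7, 8, 9], and [10] compares fixed and trained features on quadratic targets. These bounds use that the predictors lie in a fixed linear space of small dimension. That fails once a trainable nonlinear layer is added.

**Depth Separations.** The lower bounds of [1, 11, 12, 13] concern one hidden layer acting on the raw input, and recent separations [14, 15] allow unrestricted weights on compact domains. These arguments use that each neuron is a ridge function of $x$. Our neurons need have no such structure. We instead use that the representation is chosen before $A$, and, as in [13], we bound a norm rather than the width alone.

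**Techniques.** Bounding a weighted sum through its best-correlated term is the discriminator method of [16]. The use of hypercontractivity to show that a short message says little about high-degree statistics comes from one-way communication complexity [17]. We also use the classical integral formula for spherical functions [18], Wick polynomials [19], and Kronecker substitution [20].

## 2 Preliminaries

### 2.1 Problem Setup

**Data distribution.** The dimension $d$ is even and sufficiently large, and $\nu$ is the uniform measure on the sphere of radius $\sqrt d$. Let $\Pi$ project onto a uniformly random subspace of dimension $d/2$, and set
$$J=2\Pi-I,\qquad D=\tfrac d2+1,\qquad A=\tfrac{\sqrt D}{d}J,\qquad z=x^TAx .$$
Then $z$ has mean $0$ and variance $1$. The target is $f^*=g(z)$. Up to scaling, these are the matrices in Theorem 4 of [1].

**Networks.** Let $\mathcal H$ be a class of square-integrable functions, chosen independently of $A$. A *network over $\mathcal H$* is a function
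$$f(x)=b_0+\sum_{i=1}^{m_1}a_i\,\varphi_i(H_i(x)),\qquad H_i\in\mathcal H,$$
where each $\varphi_i$ is 1-Lipschitz. It is a *ReLU network* if $\varphi_i(t)=\mathrm{ReLU}(t+b_i)$. Its *path norm* is $\sum_i|a_i|\operatorname{sd}(H_i)$, where $\operatorname{sd}$ is the standard deviation under $\nu$. Define
$$\mathcal R(\mathcal H,B)=\inf\{\|f-f^*\|^2:\ f\text{ is a network over }\mathcal H\text{ of path norm at most }B\}.$$
The width, weights and activations in this infimum may all depend on $A$.

**Frozen representations.** A map $h$ from the sphere to $\mathbb R^{m_2}$ gives the class $\mathcal H_h=\{\langle w,h(\cdot)\rangle:w\in\mathbb R^{m_2}\}$. Two-layer networks have $h(x)=x$, and the network of [1] has $h(x)=\sigma_2(Vx)$. The map $h$ may also be a frozen network of any depth. If its coordinates have polynomially bounded variance and $m_2\le d^2$, then a superpolynomial path norm forces $m_1$ or some weight to be superpolynomial.

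### 2.2 Technical definitions

**Definition 1.** We write $\operatorname{vc}(\mathcal H)$ for the VC dimension of the sets $\{x:H(x)>t\}$, where $H\in\mathcal H$ and $t\in\mathbb R$. In particular, $\operatorname{vc}(\mathcal H_h)\le m_2+1$.

**Definition 2.** Let $p_k$ be the orthonormal polynomials for the law of $z$, and let $g_k=\mathbb E[g(z)p_k(z)]$. Let $\mathrm{he}_k$ be the orthonormal Hermite polynomials, and let $\hat g_k$ be the Hermite coefficients of $g$.

A *fixed link* is a continuous function of polynomial growth that does not depend on $d$. Since $z$ converges to $\mathcal N(0,1)$ with all moments, a fixed link has $g_k\to\hat g_k$.

### 2.3 Notation

For functions of $x$, the norm and inner product are those of $L^2(\nu)$. For matrices, the inner product is the Frobenius one. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $O$ and $\lesssim$ hide constants, which may depend on quantities declared fixed. The symbol $\tilde O$ also hides powers of $\log d$.

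## 3 Main Result

**Theorem 1.** *Let $\operatorname{vc}(\mathcal H)\le s$, where $s\ge1$, and define*
$$\tau_k=\min\left\{\Big(\frac{Ck^2s}{d^2}\Big)^{k/2},\ \Big(\frac{Ck(s+d)}{d^2}\Big)^{k/4}\right\}.$$
*With probability at least $1-e^{-s}$ over $A$, for every square-integrable link $g$ and every $B\ge0$,*
$$\mathcal R(\mathcal H,B)\ \ge\ \sum_{k=1}^{d/2}\big(|g_k|-B\tau_k\big)_+^2 .$$

The proof is in Appendix B. We make three remarks.

1. The ratio $s/d^2$ compares the capacity of one neuron with the number of parameters in $A$. The total number of parameters in the network plays no role.
2. The first bound on $\tau_k$ is sharp for fixed $k$. Each degree of the link costs a factor $d/\sqrt s$ in path norm.
3. For $s\ge d$, the second bound stays small up to $k\asymp d^2/s$. It gives the exponential rate in Section 5.

### 3.1 Proof Sketch

The function $\psi_k^A=p_k(x^TAx)$ is a spherical harmonic of degree $2k$. It suffices to show that every normalized neuron has correlation at most $\tau_k$ with it.

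We fix a neuron $\phi$ and view $\langle\phi,\psi_k^A\rangle$ as a degree $k$ polynomial in $A$. For fixed $k$, its typical size is $O(d^{-k})$. We show that $\psi_k^A$ is a conditional expectation of the analogous harmonic for a Gaussian matrix. Gaussian hypercontractivity then bounds the $L^q$ norm of the correlation by $O((\sqrt q/d)^k)$. There are effectively $e^{O(s)}$ neurons, so we take $q\asymp s$ and apply chaining.

For large $k$ we instead estimate the overlap of two targets:
$$|\langle\psi_k^A,\psi_k^{A'}\rangle|\le\Big(|\operatorname{Tr}(JJ')|/d+C\sqrt{k/d}\Big)^k.$$
This prevents one neuron from correlating with many targets.

## 4 Examples

### 4.1 Warmup: polynomial links

**Theorem 2.** *Fix a polynomial $g$ of degree $p\ge1$ and $0<\epsilon<\hat g_p^2$. Let $s$ be an integer with $\log d\le s\le d^2$.*

1. *If $\operatorname{vc}(\mathcal H)\le s$, then with probability at least $1-e^{-s}$, squared error $\epsilon$ requires path norm $\Omega((d^2/s)^{p/2})$.*
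2. *There is a class with $\operatorname{vc}(\mathcal H)=O(s)$ over which, for every $A$, a ReLU network of path norm $\tilde O((d^2/s)^{p/2})$ has squared error at most $1/d$.*

The class in part 2 is a three-layer architecture. Its frozen features are $(x_i\pm x_j)^2$, and each second-layer neuron reads $O(s)$ of them. The cost interpolates between $d^{p/2}$ at $s=d$, as for two-layer networks, and $\tilde O(1)$ at $s=d^2$, as in [1].

Theorem 1 also applies to any fixed link that is not a polynomial. Such a link has $\hat g_k\ne0$ for infinitely many $k$, and vanishing error requires $m_2\gtrsim d^2B^{-2/k}$ for each of them. Polynomial path norm thus forces $m_2\ge d^{2-o(1)}$.

### 4.2 First layers with quadratic activations

Quadratic activations are the most direct way for a first layer to represent $x^TAx$. For them we can compute the error exactly. Define
$$\mathcal E(\alpha,\beta)=\sum_{k\ge1}\hat g_k^2\ \mathbb P\big(\mathrm{Binomial}(k,1-\alpha)>2\beta\big).$$

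**Theorem 3.** *Fix a link $g$, a number $\alpha\in[0,1]$, and $\beta>0$ with $2\beta\notin\mathbb Z$. Suppose the coordinates of $h$ are polynomials of degree at most two, and $m_2\le(\alpha+o(1))d^2/2$. Then, with probability $1-o(1)$,*
$$\mathcal R(\mathcal H_h,d^\beta)\ge\mathcal E(\alpha,\beta)-o(1).$$
*Suppose also that $\mathcal H_h$ contains the linear functions and has dimension $(\alpha+o(1))d^2/2$. Then $\mathcal R(\mathcal H_h,d^\beta)\to\mathcal E(\alpha,\beta)$ in probability, and ReLU networks attain the limit.*

The extra condition holds for $\sigma_2(t)=t^2+t$ when the rows of $V$ are the vectors $\pm e_j$ and $\lfloor\alpha d^2/2\rfloor$ independent uniform directions. The theorem has two consequences.

- **A plateau.** Any $o(d^2)$ quadratic features give no better limiting error than the raw input, for which it is $\sum_{k>2\beta}\hat g_k^2$.
- **A sharp threshold.** If $g$ is not a polynomial and $\alpha<1$, then $\mathcal E(\alpha,\beta)>0$ for every $\beta$. At $\alpha=1$ it vanishes for every $\beta$.

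**Proof Sketch.** Write $z\approx\sqrt\alpha\,\xi_1+\sqrt{1-\alpha}\,\xi_2$, where $\xi_1$ comes from the quadratic forms available in the first layer and $\xi_2$ is orthogonal to them. These are asymptotically independent standard Gaussians. Powers of $\xi_1$ cost only logarithmic factors. Each power of $\xi_2$ can be built from linear functions at cost $\sqrt d$. So the network can fit the terms of degree less than $2\beta$ in $\xi_2$, and the remaining terms have squared norm $\mathcal E(\alpha,\beta)$.

The main step is to show that no weights, however large, beat the cost $\sqrt d$. We prove this by a uniform bound on oscillatory integrals with quadratic phase. Appendix C contains the proofs for this section.

## 5 An Exponential Separation Between Frozen and Trained First Layers

We now consider the target from the depth separation in [1].

**Theorem 4.** *Let $g=\mathrm{ReLU}-\mathbb E[\mathrm{ReLU}(z)]$. Let $d\le m_2\le d^2$ and $d^{-2}\le\epsilon\le c$, and set*
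$$\Lambda=\min\{\epsilon^{-2/3},\ d^2/m_2\}.$$

1. *For every $h$ with $m_2$ coordinates, with probability at least $1-e^{-m_2}$, every network over $\mathcal H_h$ with squared error at most $\epsilon$ has path norm at least*
$$c\Big(\frac{2d^2}{\Lambda m_2}\Big)^{c\Lambda}\ \ge\ c\,2^{c\Lambda}.$$
2. *There is an $h$ with $m_2$ coordinates such that, for every $A$, some ReLU network over $\mathcal H_h$ with width and path norm at most $d^{C\Lambda}$ has squared error at most $\epsilon$.*

**Remarks.** For $h(x)=x$ and $\epsilon\ge d^{-3/2}$, part 1 has exponent of order $\epsilon^{-2/3}\log(2d\epsilon^{2/3})$, compared with $\epsilon^{-1/2}\log(d\epsilon)$ in [1]. This gain comes from a sharper estimate of the ReLU coefficients. The main point is that $h$ is arbitrary. At the accuracy $\epsilon=d^{-1/6}$ of [1], polynomial path norm requires $m_2\gtrsim d^2/\log d$.

Part 2 shows that, for each fixed $\delta>0$, some representation of width $\delta d^2$ allows polynomial size. It packs several rounded products $x_ix_j$ into each coordinate. The threshold $d^2/2$ in Theorem 3 therefore does not hold for arbitrary representations.

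Finally, we let the first layer move. Consider
$$f(x)=b_0+\sum_{i=1}^{m_1}a_i\,\mathrm{ReLU}\big(\langle w,\sigma_2(Vx)\rangle+b_i\big),\qquad \sigma_2(t)=t^2,\quad V\in\mathbb R^{2d\times d}.$$
Here $w=(\mathbf 1_d,-\mathbf 1_d)$. For an integer $r\ge1$, the $m_1=2r^2+1$ biases $b_1,\dots,b_{m_1}$ form the grid of spacing $1/r$ on $[-r,r]$.

> **Algorithm 1** (loss $\frac12(f-f^*)^2$).
>
> 0. Initialize $V$ as two stacked copies of $I$. Set $b_0=-1$, set $a_i=1$ for the unit with $b_i=1$, and set the other $a_i$ to zero.
> 1. Take one gradient step on $V$ with learning rate $\eta_1$, using $n$ samples.
> 2. Run one pass of SGD on $(b_0,a)$ with learning rate $\eta_2$, using $n$ fresh samples. Output the averaged iterate $\hat f$.

**Theorem 5.** *Let $g$ be 1-Lipschitz with $g_0=0$ and $g_1=\Omega(1)$. Let $n\ge d^2$ and $r\le d$. With the learning rates given in Appendix D, for every $A$,*
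$$\mathbb E\|\hat f-f^*\|^2\lesssim\frac{m_1^2d^2}{n}+\frac1{m_1}.$$
*For the link of Theorem 4 and $m_1=3$, the bound is $O(d^2/n)$.*

This upper bound is elementary. The gradient step computes a label-weighted second moment, as in spectral methods [5]. Its interest lies in the comparison with Theorem 4 at $m_2=2d$ and $\epsilon=d^{-3/2}$. With a trained first layer, three second-layer neurons and $O(d^{7/2})$ samples suffice. With any frozen first layer of the same width, the path norm must be $e^{\Omega(d)}$.

## 6 Discussion

The width $\tilde O(d^2)$ in [1] is necessary because the first layer is frozen. Neither extra frozen depth nor a polynomially larger second layer saves more than a logarithmic factor, while one gradient step saves a factor of $d$.

Three questions remain open. The first is to close the factor $\log d$ in the exponent of Theorem 4. The second is whether the plateau and threshold of Theorem 3 hold for a random first layer with a non-quadratic activation, such as ReLU. The third is whether the path norm can be replaced by the width $m_1$ alone.

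## A Preliminaries on Concentration and Spherical Harmonics

We use the following standard results.

**(F1) Hypercontractivity [19, 21].** Under $\nu$ or a Gaussian measure, a polynomial of degree $\ell$ satisfies $\|F\|_{L^q}\le(q-1)^{\ell/2}\|F\|_{L^2}$ for $q\ge2$. In particular, if $\ell\le2$, then $\mathbb P(|F|>t\|F\|_{L^2})\le Ce^{-ct}$.

**(F2) Covering [22].** Let $\mu$ be a probability measure and $0<\delta\le1$. A class of sets of VC dimension at most $s$ contains a $\delta$-net of size at most $(C/\delta)^s$ for the distance $\mu(E\triangle E')$.

**(F3) Polynomial classes [23].** If $F(u,\theta)$ is a polynomial of degree at most two in $\theta\in\mathbb R^n$ for each $u$, then the sets $\{u:F(u,\theta)>0\}$ have VC dimension $O(n)$.

**(F4) Concentration [24].** An $L$-Lipschitz function on $SO(n)$, or on a product of two unit spheres in $\mathbb R^n$, satisfies $\|F-\mathbb EF\|_{L^q}\le CL\sqrt{q/n}$ for $q\ge1$.

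**Spherical harmonics.** Let $\mathcal V_\ell$ be the space of degree $\ell$ spherical harmonics, identified with homogeneous harmonic polynomials. Let $P_\ell$ be the projection onto it. Its dimension is
$$N_{d,\ell}=\frac{(2\ell+d-2)(\ell+d-3)!}{\ell!\,(d-2)!}\ge\binom{d+\ell-2}{\ell}.$$
If $F$ is homogeneous of degree $\ell$, then $|x|^2$ divides $F-P_\ell F$. The space $\mathcal V_\ell$ is irreducible under rotations. Hence a random $Y\in\mathcal V_\ell$ with rotation-invariant law satisfies
$$\mathbb E\langle\phi,Y\rangle^2=\|P_\ell\phi\|^2\,\mathbb E\|Y\|^2/N_{d,\ell}.\tag{1}$$
For traceless symmetric $M$ we have $\|x^TMx\|^2=\frac{2d}{d+2}\|M\|_F^2$.

**The law of $z$.** Since $|\Pi x|^2/d\sim\mathrm{Beta}(d/4,d/4)$, the variable $z/\sqrt D$ has density $Z_D(1-t^2)^{(D-3)/2}$, with $Z_D\asymp\sqrt D$. The $p_k$ are therefore rescaled Gegenbauer polynomials, and
$$zp_k=\sqrt{\gamma_{k+1}}\,p_{k+1}+\sqrt{\gamma_k}\,p_{k-1},\qquad \gamma_j=\frac{Dj(j+D-3)}{(2j+D-2)(2j+D-4)}\in\Big[\frac{\min(j,D)}6,\ D\Big].\tag{2}$$
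Let $O_A\cong O(d/2)\times O(d/2)$ be the group of orthogonal matrices commuting with $A$.

**Lemma 1.** *The function $\psi_k^A=p_k(z)$ lies in $\mathcal V_{2k}$ and spans its $O_A$-invariant subspace.*

*Proof.* An $O_A$-invariant polynomial is a polynomial in $|\Pi x|^2$ and $|(I-\Pi)x|^2$. If its degree is $\ell$, then on the sphere it is a polynomial in $z$ of degree at most $\ell/2$. Averaging over $O_A$ thus shows that $p_k(z)$ is orthogonal to every polynomial of degree less than $2k$, so $p_k(z)\in\mathcal V_{2k}$. Conversely, an invariant element of $\mathcal V_{2k}$ has degree at most $k$ in $z$ and is orthogonal to $p_0,\dots,p_{k-1}$. ∎

## B Proofs for Section 3

Fix $1\le k\le d/2$. For symmetric $M$, let $Y_M=P_{2k}[(x^TMx)^k]$. By Lemma 1 and (2),
$$Y_A=\sqrt{\gamma_1\cdots\gamma_k}\ \psi_k^A,\qquad\gamma_1\cdots\gamma_k\ge k!/6^k.\tag{3}$$
Take unit vectors $e_+\in\operatorname{range}\Pi$ and $e_-\in\ker\Pi$, and let $\zeta=e_++ie_-$. Since $\zeta^T\zeta=0$, every multiple of the polynomial $x^Tx$ vanishes at $\zeta$. Therefore
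$$Y_M(\zeta)=(\zeta^TM\zeta)^k,\qquad\text{and also}\qquad\zeta^TJ\zeta=2.\tag{4}$$

Let $G$ be a standard Gaussian vector in the space of traceless symmetric matrices. We couple it to $A$ by letting $\Pi$ project onto its top $d/2$ eigenvectors.

**Lemma 2.** *There is a deterministic $c_k\ge(cd)^k$ with $\mathbb E[Y_G\mid A]=c_kY_A$. In particular, $\mathbb E[G\mid A]=c_1A$.*

*Proof.* The conditional law of $G$ is $O_A$-invariant. By Lemma 1, the conditional expectation is a multiple of $Y_A$. The multiple does not depend on $A$, by rotation invariance.

Choose $e_\pm$ as functions of $A$. Since $G$ commutes with $\Pi$,
$$\zeta^TG\zeta=e_+^TGe_+-e_-^TGe_-\ge0.$$
Its conditional mean is $\frac2d\mathbb E\sum_j|\lambda_j-m|$, where the $\lambda_j$ are the eigenvalues of $G$ and $m$ is their median. As $\sum_j\lambda_j=0$, we have $d|m|\le\sum_j|\lambda_j-m|$. The conditional mean is thus at least $\mathbb E\|G\|_*/d$, where $\|\cdot\|_*$ is the nuclear norm. Moreover,
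$$\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_F)^2}{\mathbb E\|G\|_{op}}\gtrsim d^{3/2}.$$
Evaluating at $\zeta$ and using (4) and Jensen's inequality gives $c_k(2\sqrt D/d)^k\ge(c\sqrt d)^k$. ∎

**Lemma 3.** *For $\phi\in L^2(\nu)$ and $q\ge2$, we have $(\mathbb E_A|\langle\phi,\psi_k^A\rangle|^q)^{1/q}\le\theta_k(q)\|P_{2k}\phi\|$, where*
$$\theta_k(q)=\min\left\{\Big(\frac{Ck^2q}{d^2}\Big)^{k/2},\ \Big(\frac{Ck(q+d)}{d^2}\Big)^{k/4}\right\}.$$

*Proof.* We may assume that $\phi\in\mathcal V_{2k}$ and $\|\phi\|=1$.

*First bound.* For fixed $x$, the variable $x^TGx$ is Gaussian with variance $d^2-d$. Hence $\mathbb E\|Y_G\|^2\le2^kk!\,d^{2k}$. Also $N_{d,2k}\ge(d/2k)^{2k}$. Since $\langle\phi,Y_G\rangle$ is a degree $k$ polynomial in $G$, (F1) and (1) give
$$\|\langle\phi,Y_G\rangle\|_{L^q}\le q^{k/2}(2k)^k(2^kk!)^{1/2}.$$
By Lemma 2 and Jensen's inequality, the left side is at least $c_k\|\langle\phi,Y_A\rangle\|_{L^q}$. Now apply (3).

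*Second bound.* Let $A'$ be an independent copy of $A$, and let $\kappa(A,A')=\langle\psi_k^A,\psi_k^{A'}\rangle$. By Lemma 1, the average of $\psi_k^{A'}$ over $O_A$ is $\kappa(A,A')\psi_k^A$. Evaluating at $\zeta$ and using (4) gives
$$\kappa(A,A')=\mathbb E_{e_+,e_-}\big[(\zeta^TJ'\zeta/2)^k\big],$$
where $e_\pm$ are now independent and uniform on their spheres. The function $\zeta^TJ'\zeta/2$ is $O(1)$-Lipschitz in $(e_+,e_-)$, with mean $\rho=\operatorname{Tr}(JJ')/d$. By (F4),
$$|\kappa(A,A')|\le\big(|\rho|+C\sqrt{k/d}\big)^k.$$
We have $\rho=\langle\psi_1^A,\psi_1^{A'}\rangle$, so the first bound gives $\|\rho\|_{L^{kq}}\le C\sqrt{kq}/d$. Thus $\|\kappa\|_{L^q}\le(Ck(q+d)/d^2)^{k/2}$.

Let $u(A)$ have unit norm in the dual space $L^{q'}$. By Cauchy–Schwarz and Hölder,
$$\big(\mathbb E[u(A)\langle\phi,\psi_k^A\rangle]\big)^2\le\big\|\mathbb E[u(A)\psi_k^A]\big\|^2=\mathbb E[u(A)u(A')\kappa(A,A')]\le\|\kappa\|_{L^q}.$$
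Taking the supremum over $u$ finishes the proof. ∎

**Lemma 4.** *Let $\mathcal C$ consist of the sets $\{H>t\}$ with $H\in\mathcal H$, together with their complements. With probability at least $1-e^{-s}$, for all $E\in\mathcal C$ and $1\le k\le d/2$,*
$$|\langle\mathbf 1_E,\psi_k^A\rangle|\le C^k\theta_k(s)\,\nu(E)^{2/3}.$$

*Proof.* For $j\ge0$, let $\mathcal N_j$ be a $2^{-j}$-net of $\mathcal C$ from (F2), with the empty set added. Consider the functions $\phi=\mathbf 1_E-\mathbf 1_{E'}$ with $E\in\mathcal N_{j+1}$, $E'\in\mathcal N_j$ and $\nu(E\triangle E')\le2^{1-j}$. There are at most $e^{C_1s(j+1)}$ of them. By (F1) with $q=4$ and duality,
$$\|P_{2k}\phi\|\le3^k\|\phi\|_{L^{4/3}}\le2\cdot3^k\,2^{-3j/4}.$$

Set $\lambda=C_2(1+(j+1)/k)$ and $q=\lambda s$. By Lemma 3 and Markov's inequality,
$$|\langle\phi,\psi_k^A\rangle|\le e^k\theta_k(q)\|P_{2k}\phi\|$$
except with probability $e^{-kq}=e^{-C_2s(k+j+1)}$. For large $C_2$, the sum of these probabilities over all $j,k,\phi$ is at most $e^{-s}$.

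Next, $\theta_k(\lambda s)\le\lambda^{k/2}\theta_k(s)$. Since $1+y\le C2^{y/6}$ for $y\ge0$, we also have $\lambda^{k/2}\le C^k2^{j/12}$. On the good event, every $\phi$ at level $j$ therefore satisfies
$$|\langle\phi,\psi_k^A\rangle|\le C^k\theta_k(s)\,2^{-2j/3}.$$

Now let $E\in\mathcal C$ have $2^{-j_0-1}<\nu(E)\le2^{-j_0}$. Take $E_{j_0}=\emptyset$. For $j>j_0$, take $E_j\in\mathcal N_j$ within $2^{-j}$ of $E$. Then $\mathbf 1_E=\sum_{j\ge j_0}(\mathbf 1_{E_{j+1}}-\mathbf 1_{E_j})$ in $L^2(\nu)$, and summing the last display proves the claim. ∎

*Proof of Theorem 1.* Work on the event of Lemma 4. Let $H\in\mathcal H$ have mean $m$ and standard deviation $v$, and let $\varphi$ be 1-Lipschitz. Then
$$\varphi(H)-\varphi(m)=\int_0^\infty\big[\varphi'(m+t)\mathbf 1_{H>m+t}-\varphi'(m-t)\mathbf 1_{H\le m-t}\big]dt.$$
Both sets have measure at most $\min(1,v^2/t^2)$, and $\int_0^\infty\min(1,v^2/t^2)^{2/3}dt=4v$. Since $\psi_k^A$ has mean zero,
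$$|\langle\varphi(H),\psi_k^A\rangle|\le8vC^k\theta_k(s)\le v\tau_k.$$
A network $f$ of path norm at most $B$ thus has $|\langle f,\psi_k^A\rangle|\le B\tau_k$. As $\langle f^*,\psi_k^A\rangle=g_k$, Bessel's inequality gives the theorem. ∎

## C Proofs for Section 4

### C.1 Polynomial Links

**Lemma 5.** *Fix integers $r,L\ge1$. Let $H_1,\dots,H_r$ be polynomials of degree at most two whose span lies in $\mathcal H+\mathbb R$. There is a ReLU network over $\mathcal H$, of polynomial width and path norm $\tilde O(\prod_i\|H_i\|)$, within distance $d^{-L}\prod_i\|H_i\|$ of $H_1\cdots H_r$.*

*Proof.* Normalize so that $\|H_i\|=1$. By polarization,
$$H_1\cdots H_r=\frac1{2^rr!}\sum_{\varepsilon\in\{\pm1\}^r}\varepsilon_1\cdots\varepsilon_r\Big(\sum_i\varepsilon_iH_i\Big)^r.\tag{5}$$
It thus suffices to approximate $H^r$ when $\|H\|\le r$. Interpolate $t^r$ linearly on a grid of spacing at most $d^{-L-1}$ in $[-\log^2d,\log^2d]$, and extend by constants. The result is a constant plus a combination of ReLUs whose coefficients have absolute sum $\tilde O(1)$. The error inside the interval is $\tilde O(d^{-L-1})$. By (F1), the $L^2$ error outside it is smaller than any power of $d$. ∎

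*Proof of Theorem 2.* For part 1, Theorem 1 gives $B\tau_p\ge|g_p|-\sqrt\epsilon$, and $g_p\to\hat g_p$.

For part 2, split the monomials $x_ix_j$ into $N=\lceil d^2/s\rceil$ blocks of size at most $s$. Let $\mathcal H$ be the union, over all choices of $p$ blocks with repetition, of the span of their monomials. By Sauer's lemma, shattering $v>ps$ points requires $2^v\le N^p(ev/(ps+1))^{ps+1}$. Hence $\operatorname{vc}(\mathcal H)=O(s+\log d)=O(s)$.

Let $A_l$ keep the entries of $A$ in block $l$, and let $z_l=x^TA_lx-\operatorname{Tr}A_l$. Then $z=\sum_lz_l$ and
$$\sum_l\|z_l\|\le\sqrt2\sum_l\|A_l\|_F\le\sqrt{2N}.$$
For each $k\le p$, expand $z^k$ into products $z_{l_1}\cdots z_{l_k}$ and apply Lemma 5 with $L=p+1$. The total path norm is $\tilde O(N^{p/2})$, and the $L^2$ error is $O(1/d)$. ∎

### C.2 Quadratic Activations

Let $S$ be a linear space of symmetric matrices that contains $I$ and does not depend on $A$. Define
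$$\mathcal H_S=\{x^TQx+u^Tx:\ Q\in S,\ u\in\mathbb R^d\}.$$
On the sphere this class contains the constants. Let $A_1$ be the projection of $A$ onto $S$, and let $A_2=A-A_1$. Both are traceless.

Let $\mathcal M_L$ be the set of symmetric matrices of rank at most $L$. We use the norm
$$\omega(M)=\sup\big\{|\langle M,T\rangle|/\sqrt L:\ 1\le L\le d,\ T\in S+\mathcal M_L,\ \|T\|_F\le1\big\}.$$
It satisfies $\|M\|_{op}\le\omega(M)\le\|M\|_F$. The two summands of $T$ may be large and nearly cancel, which is what allows unrestricted weights below.

**Lemma 6.** $\mathbb E\,\omega(A_2)\lesssim d^{-1/2}$.

*Proof.* Let $P^\perp$ project onto $S^\perp$, and let $\mathcal T_L$ be the set of unit vectors in the cone $P^\perp\mathcal M_L$. Put $W_L(M)=L^{-1/2}\sup_{T\in\mathcal T_L}\langle M,T\rangle$. Since $\langle A_2,T\rangle=\langle A,P^\perp T\rangle$, we have $\omega(A_2)\le\max_LW_L(A)$.

Each matrix in $\mathcal M_L$ equals $XY^T+YX^T$ for some $X,Y\in\mathbb R^{d\times L}$. By (F3), the halfspaces $\{G:\langle G,T\rangle>0\}$ with $T\in\mathcal T_L$ have VC dimension $O(dL)$. The Gaussian measure of the symmetric difference of two such halfspaces is the angle between their normals divided by $\pi$. By (F2), $\mathcal T_L$ has Euclidean $\delta$-nets of size $(C/\delta)^{CdL}$.

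Dudley's inequality [24] now gives $\mathbb EW_L(G)\lesssim\sqrt d$. Each $W_L$ is 1-Lipschitz, so Gaussian concentration gives $\mathbb E\max_LW_L(G)\lesssim\sqrt d$. By Lemma 2 and Jensen's inequality, $c_1\mathbb E\max_LW_L(A)\le\mathbb E\max_LW_L(G)$, and $c_1\gtrsim d$. ∎

Let $\Delta$ be the Laplacian on $\mathbb R^d$. The next lemma is the key estimate.

**Lemma 7.** *Fix $k$. Let $F=\prod_{l=1}^kx^TM_lx$ with $M_l$ symmetric, and let $\Psi=e^{-\Delta/2}F$. Then*
$$\sup_{H\in\mathcal H_S}\big|\mathbb E_\nu[\Psi e^{iH}]\big|\lesssim\prod_{l=1}^k\omega(M_l).$$

*Proof.* Write $H=x^TQx+u^Tx$. Let $\lambda_j$ be the eigenvalues of $Q$, and let $r_Q=\sum_j\min(\lambda_j^2,1)$.

*Step 1: Gaussian inputs.* Set $\Sigma=(I-2iQ)^{-1}$, $\mu=i\Sigma u$ and $R=\Sigma-I$. For $y\sim\mathcal N(0,I)$, completing the square gives
$$\big|\mathbb E[\Psi(y)e^{iH(y)}]\big|=e^{-|\mu|^2/2}\prod_j(1+4\lambda_j^2)^{-1/4}\ \Big|\big(e^{\partial^T\Sigma\partial/2}\Psi\big)(\mu)\Big|,$$
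and $e^{\partial^T\Sigma\partial/2}\Psi=e^{\partial^TR\partial/2}F$. By Wick's formula, its value at $\mu$ is a sum over partial matchings of the $2k$ copies of $x$ in $F$. Each term uses every $M_l$ once and is a product of

- paths $\mu^TM_{l_1}R\cdots RM_{l_t}\mu$, and
- cycles $\operatorname{Tr}(M_{l_1}R\cdots M_{l_t}R)$.

The matrix $R$ is normal with eigenvalues $2i\lambda_j/(1-2i\lambda_j)$. Hence $\|R\|_{op}\le1$ and $\|R\|_F^2\le4r_Q$. So a path is at most $|\mu|^2$ times the product of its $\omega(M_l)$. A cycle with $t\ge2$ is at most $4r_Q$ times that product.

For a cycle with $t=1$, let $Q'$ be the part of $Q$ with eigenvalues in $[-1,1]$. Then $Q-Q'$ has rank at most $r_Q$, and $\|Q'\|_F^2\le r_Q$. Since $Q\in S$, the definition of $\omega$ gives $|\langle M,Q'\rangle|\le(1+r_Q)\omega(M)$. Comparing eigenvalues shows that $\|R-2iQ'\|_*\le4r_Q$. Therefore $|\operatorname{Tr}(MR)|\le6(1+r_Q)\omega(M)$.

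The Wick sum is thus $O((1+r_Q+|\mu|^2)^k)\prod_l\omega(M_l)$. Since $\prod_j(1+4\lambda_j^2)^{-1/8}\le e^{-r_Q/8}$, the exponential factors absorb the polynomial one. We obtain
$$\big|\mathbb E[\Psi(y)e^{iH(y)}]\big|\lesssim\prod_l\omega(M_l)\prod_j(1+4\lambda_j^2)^{-1/8}.\tag{6}$$

*Step 2: the sphere.* Let $\chi$ be the density of $|y|^2$. The function $t\mapsto\chi(t)\,\mathbb E[\Psi e^{iH}\mid|y|^2=t]$, extended by zero to $t\le0$, is continuous and integrable. Its Fourier transform at $\xi$ is $\mathbb E[\Psi e^{iH+i\xi|y|^2}]$. Since $Q+\xi I\in S$, the bound (6) applies to this transform. By Hölder's inequality,
$$\int\prod_{j=1}^d\big(1+4(\lambda_j+\xi)^2\big)^{-1/8}d\xi\le\int(1+4\xi^2)^{-d/8}d\xi\lesssim d^{-1/2}.$$
Fourier inversion at $t=d$, together with $\chi(d)\asymp d^{-1/2}$, proves the lemma. ∎

**Lemma 8.** *Let $M_1,M_2$ be traceless symmetric matrices with operator norms tending to zero, and suppose $\xi_l=x^TM_lx$ are orthonormal. Then $(\xi_1,\xi_2)\to\mathcal N(0,I_2)$ with all moments. For fixed $a,b$, the polynomial $\Psi_{a,b}=e^{-\Delta/2}(\xi_1^a\xi_2^b)/\sqrt{a!\,b!}$ satisfies*
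$$\|\Psi_{a,b}-\mathrm{he}_a(\xi_1)\mathrm{he}_b(\xi_2)\|\to0.$$

*Proof.* Let $M=t_1M_1+t_2M_2$ have eigenvalues $\lambda_j$. Then $\operatorname{Tr}M^2\to|t|^2/2$ and $\max_j|\lambda_j|\to0$. The variable $x^TMx$ has the law of $\frac d{|y|^2}\sum_j\lambda_j(y_j^2-1)$ with $y$ standard Gaussian. Lyapunov's central limit theorem and (F1) give the first claim.

For the second claim we use the identity of formal power series in $t$,
$$e^{-\Delta/2}e^{x^TMx}=\frac{\exp(x^TM(I+2M)^{-1}x)}{\det(I+2M)^{1/2}}=\exp\Big(\sum_{r\ge1}(-2)^{r-1}\big(x^TM^rx-\tfrac1r\operatorname{Tr}M^r\big)\Big).$$
It is the Gaussian integral for $e^{\lambda\Delta/2}e^{x^TMx}$, whose coefficients are polynomials in $\lambda$, evaluated at $\lambda=-1$.

Let $W$ be a product of $r\ge2$ factors from $\{M_1,M_2\}$. Then $\|W\|_F\to0$, so $x^TWx-\operatorname{Tr}W\to0$ in every $L^q$ with $q<\infty$. If $r\ge3$, then also $\operatorname{Tr}W\to0$. Each coefficient of the exponent therefore differs by $o(1)$ in $L^q$ from that of $t_1\xi_1+t_2\xi_2-|t|^2/2$. This is the exponent of the Hermite generating function, and comparing coefficients proves the claim. ∎

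*Proof of Theorem 3.* First let $0<\alpha<1$. Let $S$ be spanned by $I$ and the matrices of the quadratic parts of $h$. Enlarge it if necessary so that $\dim S=(\alpha+o(1))d^2/2$. Then $\mathcal H_h\subseteq\mathcal H_S$. Under the extra hypothesis no enlargement is needed, and $\mathcal H_h+\mathbb R=\mathcal H_S$.

Let $\alpha_d=\|A_1\|_F^2/\|A\|_F^2$. By (1), $\mathbb E\alpha_d=(\dim S-1)/N_{d,2}\to\alpha$. By (F4) and Lemma 6, with probability $1-o(1)$,
$$\alpha_d=\alpha+o(1)\qquad\text{and}\qquad\omega(A_2)\le d^{-1/2}\log d.$$
Fix any sequence of matrices $A$ with these properties. Set $M_1=A_1/\sqrt{\alpha_d}$ and $M_2=A_2/\sqrt{1-\alpha_d}$. Then $\omega(M_1)\le1$ and $\omega(M_2)=\tilde O(d^{-1/2})$. Since $\|A_1\|_{op}\le\|A\|_{op}+\omega(A_2)$, Lemma 8 applies, and $z=\sqrt{\alpha_d}\,\xi_1+\sqrt{1-\alpha_d}\,\xi_2$.

By the Hermite addition formula, $g(\sqrt\alpha\,t_1+\sqrt{1-\alpha}\,t_2)$ has Hermite coefficients
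$$c_{a,b}=\hat g_{a+b}\sqrt{\tbinom{a+b}{b}\alpha^a(1-\alpha)^b},\qquad\text{so that}\qquad\sum_{a\ge0,\ b>2\beta}c_{a,b}^2=\mathcal E(\alpha,\beta).$$

*Lower bound.* Fix $a\ge0$ and $b>2\beta$, and let $\bar\Psi_{a,b}=\Psi_{a,b}-\mathbb E_\nu\Psi_{a,b}$. Lemma 7, used at $H$ and at $0$, gives
$$|\mathbb E_\nu[\bar\Psi_{a,b}e^{iH}]|=\tilde O(d^{-b/2})\qquad\text{uniformly over }H\in\mathcal H_S.\tag{7}$$
Up to an additive constant, each neuron equals $\operatorname{sd}(H_i)\varphi(H)$. Here $H\in\mathcal H_S$ has mean $0$ and variance $1$, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$.

Let $T=\log^2d$. Choose a 1-Lipschitz $\tilde\varphi$ that equals $\varphi$ on $[-T,T]$ and vanishes outside $[-2T,2T]$. Its Fourier transform has $L^1$ norm at most $C(\|\tilde\varphi\|_{L^2(\mathbb R)}+\|\tilde\varphi'\|_{L^2(\mathbb R)})\lesssim T^{3/2}$. By (F1), $\|\varphi(H)-\tilde\varphi(H)\|\lesssim e^{-cT}$. Fourier inversion and (7) thus give $|\langle\varphi(H),\bar\Psi_{a,b}\rangle|=\tilde O(d^{-b/2})$.

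It follows that every network of path norm at most $d^\beta$ satisfies
$$|\langle f,\bar\Psi_{a,b}\rangle|=\tilde O(d^{\beta-b/2})\to0.$$
Let $\Gamma=\sum c_{a,b}\bar\Psi_{a,b}$ and $\mathcal E_K=\sum c_{a,b}^2$, with both sums over $b>2\beta$ and $a+b\le K$. By Lemma 8, both $\|\Gamma\|^2$ and $\langle f^*,\Gamma\rangle$ tend to $\mathcal E_K$. Cauchy–Schwarz gives $\|f-f^*\|^2\ge\mathcal E_K-o(1)$, uniformly in $f$. Now let $K\to\infty$.

*Upper bound.* Let $F_K=\sum c_{a,b}\,\mathrm{he}_a(\xi_1)\mathrm{he}_b(\xi_2)$, summed over $b<2\beta$ and $a+b\le K$. By Lemma 8,
$$\lim_{K\to\infty}\lim_{d\to\infty}\|F_K-f^*\|^2=\mathcal E(\alpha,\beta).$$
Write $\xi_2=\sum_j\lambda_j(u_j^Tx)^2$, with unit vectors $u_j$ and $\sum_j|\lambda_j|\le\sqrt d$. Each monomial $\xi_1^a\xi_2^b$ is then a combination of products of unit-norm elements of $\mathcal H_S$, with coefficients of absolute sum at most $d^{b/2}$. By Lemma 5, a ReLU network approximates $F_K$ to error $o(1)$ with path norm $\tilde O(d^{\lfloor2\beta\rfloor/2})\le d^\beta$.

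*Endpoints.* The function $\mathcal E$ is continuous in $\alpha$. The lower bound at $\alpha=0$ follows by enlarging $S$, and the upper bound at $\alpha=1$ follows by shrinking it. The lower bound at $\alpha=1$ is trivial. For the upper bound at $\alpha=0$, use the construction above with $\xi_2=z$ and no $\xi_1$. ∎

## D Proofs for Section 5

**Lemma 9.** *For the ReLU link, $g_1=1/2$ and $g_k=0$ for odd $k\ge3$. For even $k\ge2$ we have $g_k^2\lesssim k^{-5/2}$, and $g_k^2\asymp k^{-5/2}$ if $k\le D$.*

*Proof.* The odd part of $\mathrm{ReLU}(z)$ is $z/2$, which gives the odd coefficients. For even $k\ge2$, the Gegenbauer expansion of ReLU computed in [1] gives
$$g_k^2=DZ_D^2N_{D,k}\frac{(k-3)!!^2}{\prod_{j=0}^{k/2}(D+2j-1)^2}=\frac{(k-3)!!^2}{k!}\cdot\frac{DZ_D^2(D+2k-2)}{(D+k-1)^2(D+k-3)}\cdot\prod_{j=0}^{k/2-2}\frac{D+2j}{D+2j-1}.$$
The first factor is $\asymp k^{-5/2}$ by Stirling's formula. The second is $\asymp(1+k/D)^{-2}$. The third lies between $1$ and $C\sqrt{1+k/D}$. ∎

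*Proof of Theorem 4, part 1.* Apply Theorem 1 with $s=m_2+1$, and let $B$ be the path norm of a network $f$ with squared error at most $\epsilon$. Let $K=\lfloor c_0\Lambda\rfloor$ for a small constant $c_0$. We take the upper limit on $\epsilon$ small enough that $c_0\epsilon^{-2/3}\ge1$.

If $K=0$, then $\Lambda=d^2/m_2<1/c_0$, and the claimed bound is a constant. It follows from $B\ge\operatorname{sd}(f)\ge1/2-\sqrt\epsilon$.

If $K\ge1$, then $2K\le d/2$, and Lemma 9 gives $\sum_{k\in[K,2K]\text{ even}}g_k^2\ge cK^{-3/2}>4\epsilon$. By Theorem 1, some even $k$ in this range has $B\tau_k\ge|g_k|/2\gtrsim K^{-5/4}$. For small $c_0$,
$$\tau_k\le\Big(\frac{CKm_2}{d^2}\Big)^{K/4}\le e^{-2K}\Big(\frac{\Lambda m_2}{2d^2}\Big)^{K/4}.$$
Since $K\ge c_0\Lambda/2$, the claim follows. ∎

*Proof of Theorem 4, part 2.* There are two cases.

*Case $\Lambda=\epsilon^{-2/3}$.* Take $h(x)=x$, padded with zeros. By Lemma 9, there is $K=O(\Lambda)=O(d)$ for which $\sum_{k\le K}g_kp_k(z)$ has squared error at most $\epsilon/4$. By (2), this polynomial in $x$ has $d^{O(K)}$ monomials, with coefficients of size $d^{O(K)}$.

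By (5), it is a combination of $d^{O(K)}$ powers $(u^Tx)^j$ with $j\le2K$ and $|u|\le2K$, again with coefficients $d^{O(K)}$. On $|t|\le2K\sqrt d$, the first two derivatives of $t^j$ are bounded by $d^{O(K)}$. Linear interpolation of each power with $d^{O(K)}$ knots makes the total uniform error at most $\sqrt\epsilon/2$. The resulting width and path norm are $d^{O(K)}$.

*Case $\Lambda=d^2/m_2$.* Let $\ell=\lceil\Lambda\rceil$, $q=2d^4$ and $M=3q^2d^3$. Assign each pair $(i,j)\in[d]^2$ its own slot $(r,t)\in[m_2]\times\{0,\dots,\ell-1\}$. Set $X_{r,t}=\lfloor qx_ix_j\rfloor$ and $W_{r,t}=\lfloor qA_{ij}\rfloor$, with zeros in unused slots. Define
$$h_r(x)=\sum_tM^tX_{r,t},\qquad w_r=\sum_tM^{\ell-1-t}W_{r,t}.$$
The map $h$ does not depend on $A$. We have
$$\langle w,h(x)\rangle=\sum_{j=0}^{2\ell-2}n_jM^j,\qquad|n_j|\le q^2d^3=M/3,\qquad n_{\ell-1}=\sum_{r,t}X_{r,t}W_{r,t}.$$
The $n_j$ are therefore the digits of the integer $\langle w,h(x)\rangle$ in base $M$, with digits taken in $[-M/2,M/2)$. Also $|n_{\ell-1}/q^2-z|\le d^2(d+1)/q\le1/d$.

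Map each integer in $[-M^{2\ell},M^{2\ell}]$ to $g(n_{\ell-1}/q^2)$, where $n_{\ell-1}$ is its digit in position $\ell-1$, and interpolate linearly. Applied to $\langle w,h(x)\rangle$, this is a ReLU network of width and path norm $d^{O(\ell)}$. Its squared error is at most $d^{-2}\le\epsilon$. ∎

*Proof of Theorem 5.* *Stage 1.* At initialization, $\langle w,\sigma_2(Vx)\rangle=0$ and $f=0$, and $f$ has slope $1$ in this pre-activation. Let $\hat M=\frac1n\sum_tf^*(x_t)x_tx_t^T$. The gradient step replaces the two blocks of $V$ by $I\pm2\eta_1\hat M$. The pre-activation becomes
$$\hat z(x)=|(I+2\eta_1\hat M)x|^2-|(I-2\eta_1\hat M)x|^2=8\eta_1\,x^T\hat Mx.$$
The matrix $\mathbb E\hat M$ is $O_A$-invariant and traceless, and $\langle A,\mathbb E\hat M\rangle=g_1$. So $\mathbb E\hat M=g_1A/\|A\|_F^2$. Choose $8\eta_1=\|A\|_F^2/g_1$, which is $O(1)$ and does not depend on $\Pi$. Then $\mathbb E\hat z=z$. Since $\mathbb E_x(x^Tx_t)^4\le3d^2$ and $\|f^*\|\le1$,
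$$\mathbb E\|\hat z-z\|^2\lesssim d^2/n,\qquad\mathbb E\|\hat M\|_F^2\lesssim1+d^2/n\lesssim1.$$

*Stage 2.* This stage is linear regression in $\theta=(b_0,a)$. The squared norm of its feature vector is at most
$$\rho^2=1+m_1(8\eta_1d\|\hat M\|_F+r)^2,\qquad\text{and}\qquad\mathbb E\rho^2\lesssim m_1d^2.$$
Set $\eta_2=1/(2\rho^2)$.

Let $\tilde g$ interpolate $g$ on the grid and be constant outside it. It is 1-Lipschitz, and $\mathbb Ez^4\le3$ gives $\|\tilde g(z)-g(z)\|^2\le4/r^2$. The function $\tilde g(\hat z)$ is realized by some $\theta^*$ with $|\theta^*-\theta_0|^2\lesssim m_1$. Let $e_t$ and $e_t^*$ be the residuals of $\theta_t$ and $\theta^*$ on sample $t$. Then
$$|\theta_{t+1}-\theta^*|^2-|\theta_t-\theta^*|^2\le-2\eta_2e_t(e_t-e_t^*)+\eta_2^2\rho^2e_t^2\le-\tfrac{\eta_2}2e_t^2+\eta_2(e_t^*)^2.$$
Summing over $t$, taking expectations and using convexity gives
$$\mathbb E\|\hat f-f^*\|^2\lesssim\mathbb E\|\tilde g(\hat z)-g(z)\|^2+\frac{m_1\mathbb E\rho^2}n\lesssim\frac1{m_1}+\frac{m_1^2d^2}n.$$
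For the ReLU link and $r=1$, the grid contains $0$, so we may take $\tilde g=g$. This removes the term $1/m_1$. ∎
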